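# Network Cluster-Robust Inference with Missing Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inference under network dependence usually presumes that the researcher sees the network that transmits the dependence. Surveys miss many links, and clusters chosen to cut few observed links could do so by cutting missing ones. We prove that this does not happen in the giant component. For any sparse true network, with probability approaching one, every low-conductance partition of the observed giant component is also well separated in the true network. The result covers links and units that are missing at unknown, heterogeneous, nonvanishing rates, as well as spurious links, star sampling, and randomly capped nominations. Cluster-robust tests therefore remain valid, whichever algorithm produces the clusters. Without a restriction on conductance, no variance estimator is consistent, HAC estimators included. At observed conductance $\phi$, the smallest achievable error is of order $\sqrt\phi$ up to a logarithmic factor, and clustered standard errors attain it. Our main tool is a sharp finite-sample inequality for cuts in any random graph with independent links.

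## 1 Introduction

Researchers who observe one large network often divide it into communities and apply cluster-robust methods. Leung (2023) shows when this is justified: under weak network dependence, clusters are asymptotically independent if they have low conductance, and this condition cannot be dropped. For networks without such clusters, he points to the HAC estimator of Kojevnikov, Marmer and Song (2021), which needs no condition on conductance.

Both methods measure distance in the network that generates the dependence, and that network is rarely observed in full. Respondents forget friends, only some households are interviewed, and questionnaires limit the number of names (Kossinets, 2006). The share of links lost in these ways does not shrink with the sample size.

Missing links seem especially dangerous for clustering. For a partition fixed in advance, the observed cross-cluster links are a sample of the true ones. But a clustering algorithm searches exponentially many partitions for one that cuts few observed links, so it is rewarded for placing boundaries where links have gone missing. In a sparse network there are too many partitions for a direct union bound, and the concern is real: clusters with zero observed conductance can be strongly dependent (Example 1).

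**Contributions.** We show that this failure requires the clusters to be assembled from many disconnected pieces. In particular, it cannot occur for a low-conductance partition of the giant component.

Theorem 1 considers an arbitrary random graph with independent links. It bounds the total link probability between clusters in terms of their realized boundaries, simultaneously over all clusterings. The bound has a universal constant, and its order cannot be improved.

Theorem 2 shows that, under three standard forms of incomplete network data, low observed conductance forces almost every clustered unit to be far from all other clusters in the true network. Theorem 3 deduces that cluster-robust inference is valid with either few or many clusters. The researcher needs no model of the true network and no knowledge of the rates at which links are missed.

Theorems 4 and 5 show that some condition of this kind is needed for any variance estimator. If links may be missing, no estimator is consistent over networks of bounded degree. When clusters have observed conductance $\phi$, clustered standard errors estimate the variance to within order $\sqrt{\phi\log(1/\phi)}$, and no estimator improves on order $\sqrt\phi$. Thus the ranking of the two methods changes with incomplete data. HAC estimation is no longer a safe alternative, and there are networks on which every variance estimator fails while a cluster-robust test is valid.

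**Related Literature.** Kojevnikov, Marmer and Song (2021, Proposition 4.3) allow partially observed networks under a high-level condition that makes the effect of missing links negligible. Leung (2022) dispenses with the network at the cost of a rate slower than $\sqrt n$. Kojevnikov and Song (2023) prove that the variance is not consistently estimable when the dependency graph has a clique of order $n$. Our impossibility results hold with degrees of at most three. Chandrasekhar and Lewis (2016) and Griffith (2022) study the bias that incomplete networks cause in point estimates, which is a separate problem.

Random sampling of links preserves all cuts when the expected minimum cut is at least logarithmic in $n$ (Karger, 1999). It preserves modularity when the sampled average degree is large (McDiarmid and Skerman, 2021). When each unit names $K\ge2$ random neighbors, $O(n/K)$ links are expected to run between observed components (Holm et al., 2019; Chen and Chen, 2026). None of these results gives a vanishing error at bounded degree. Luczak and McDiarmid (2001) and Bollobás, Janson and Riordan (2007) rule out sparse balanced cuts in the giant components of Erdős–Rényi and kernel-based graphs. Diskin et al. (2026) study the isoperimetry of percolation clusters in transitive graphs.

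Our proofs use three existing ideas. The first is the comparison of open and closed edges around a cluster, due to Aizenman, Kesten and Newman (1987) and Gandolfi, Grimmett and Russo (1988). Hutchcroft (2020) turns it into the two-ghost inequality, which says that distinct large components rarely touch. The second is the observation of Luczak and McDiarmid (2001) that a connected graph has few sparse cuts. The third, used for capped nominations, is local modification of a configuration, as in Cerf (2015) and Hutchcroft (2020). Theorem 1 can be read as a two-ghost inequality that holds on every graph and for cuts selected after the graph is seen.

Section 2 describes the model, and Section 3 gives the intuition and recommendations. Section 4 states the theorems, Section 5 gives examples, and Section 6 concludes. The theorems are proved in the appendix.

## 2 Setup

The population is $\mathcal N_n=\{1,\dots,n\}$, with $n\ge2$. Dependence is transmitted by a nonrandom, undirected *true network* $A^*$ with path distance $d^*$. Define
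$$\mathcal N^*(i,s)=\{j: d^*(i,j)\le s\},\qquad M_n(s)=\frac1n\sum_{i=1}^n|\mathcal N^*(i,s)|^2 .$$
Unit $i$ has a scalar observation $W_i$ with mean $\theta_0$. Our covariance bounds apply coordinate by coordinate to vectors of moments.

### 2.1 The Observed Network

The researcher sees a network $A$ in place of $A^*$, together with the data of the units in $A$.

**Assumption 1** (Observation). *$A$ is independent of the data. For constants $p\in(0,1]$ and $D\ge2$, one of the following holds.*

*(a) (Missing units and links.) Each unit is sampled with probability at least $p$, and each pair $\{i,j\}$ is reported with probability $P_{ij}$, all independently. $A$ consists of the sampled units and the reported pairs among them. We have $P_{ij}\ge p$ whenever $A^*_{ij}=1$, and $\sum_{i<j}P_{ij}=O(n)$.*

*(b) (Star sampling.) True degrees are at most $D$. Units are surveyed independently, each with probability at least $p$. The links of $A$ are the true links with at least one surveyed end.*

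*(c) (Capped nominations.) True degrees are at most $D$, and $K\ge2$. A unit with at most $K$ true neighbors names all of them. Any other unit names $K$ of them, and each set of that size has probability at least $p$. Reports are independent, and $A_{ij}=1$ if either unit names the other.*

The probabilities are unknown and may differ across units and pairs, and $p$ may be arbitrarily small. Part (a) allows *spurious links*, meaning $P_{ij}>0$ when $A^*_{ij}=0$. In all three designs every true link has some chance of being seen. Part (c) therefore excludes respondents who always name the same $K$ friends.

### 2.2 Clusters

A *clustering* $\mathcal C=\{\mathcal C_\ell\}_{\ell=1}^L$ is a collection of disjoint nonempty sets of units in $A$. It need not cover all of them. Let $n_\ell=|\mathcal C_\ell|$ and $N=\sum_\ell n_\ell$.

For a set $S$, let $|\partial_A(S)|$ be the number of observed links with exactly one end in $S$, and let $\mathrm{vol}(S)$ be the sum of observed degrees in $S$. The *conductance* of $S$ is $\phi_A(S)=|\partial_A(S)|/\mathrm{vol}(S)$. Write $\mathrm{vol}(\mathcal C)=\sum_\ell\mathrm{vol}(\mathcal C_\ell)$.

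### 2.3 Inference Procedures

Let $\hat\theta_\ell$ be the mean of $W_i$ over $\mathcal C_\ell$, and let $\hat\theta$ be the mean over all $N$ clustered units.

With few clusters, we use the randomization test of Canay, Romano and Shaikh (2017). It rejects the value $\theta$ at level $\alpha$ if at most a fraction $\alpha$ of the sign vectors $\pi\in\{-1,1\}^L$ satisfy
$$\Big|\sum_\ell\pi_\ell(\hat\theta_\ell-\theta)\Big|\ge\Big|\sum_\ell(\hat\theta_\ell-\theta)\Big| .$$

With many clusters, we estimate $\sigma^2=\mathrm{Var}(\sqrt N\hat\theta\mid A)$ by
$$\hat\sigma^2=\frac1N\sum_{\ell=1}^L\Big(\sum_{i\in\mathcal C_\ell}(W_i-\hat\theta)\Big)^2 .$$

## 3 Summary of Results and Recommendations

### 3.1 Conductance

Our measure of cluster quality adds one term to the boundary size:
$$b(S)=|\partial_A(S)|+\#\{\text{components of the observed subnetwork on }S\},\qquad b(\mathcal C)=\sum_{\ell=1}^L b(\mathcal C_\ell).$$

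**Assumption 2** (Conductance). *$\mathcal C$ is a function of $A$, and $b(\mathcal C)/n\xrightarrow{p}0$.*

Suppose that $L\ge2$ and all clusters lie in one component of $A$. Every connected piece of a cluster then has a boundary link, so
$$\frac{b(\mathcal C)}n\le 2\max_\ell\phi_A(\mathcal C_\ell)\cdot\frac1n\sum_{i,j}A_{ij}. \tag{1}$$
For partitions of the giant component, Assumption 2 therefore follows from Assumption 4 of Leung (2023), applied to the observed network.

**Intuition.** Suppose each true link is observed with probability $p$. A set $S$ with small $b(S)$ can be recovered from a short list, consisting of its boundary links and one unit from each of its pieces. We search outward from the listed units, check each true link we meet, and stop at the listed links. Each check is a fresh coin flip. There are few short lists, so the law of large numbers applies to all of these searches at once. Hence about a fraction $p$ of the true links touching $S$ are observed, however $S$ was selected.

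Apply this to two clusters $S$ and $T$ and to their union. Adding the first two counts and subtracting the third leaves exactly the links between $S$ and $T$. So about a fraction $p$ of those links are observed too, up to an error that is small relative to $n$. Since few are observed, few exist.

### 3.2 Practical Recommendations

**Components.** When links may be missing, cluster only the giant component and any other large components. Small components may be fragments of the same true neighborhoods as the giant, so they should not be kept as separate clusters or pooled into one.

**Conductance.** Any algorithm that uses only $A$ may be applied, and no links need to be held out. Report $b(\mathcal C)/N$. The worst-case bias of $\hat\sigma^2$ is roughly the square root of this ratio, so a threshold calibrated on complete networks may be too lenient.

**Inference procedure.** If large clusters of low conductance exist, use a cluster-robust method. If they do not, a HAC estimator can be justified only by further information about the missing links.

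## 4 Asymptotic Theory

### 4.1 From Observed to True Separation

Our first result is a finite-sample statement that does not require Assumption 1. For link probabilities $P_{ij}$, define
$$P(\mathcal C)=\sum_{\ell<\ell'}\ \sum_{i\in\mathcal C_\ell}\sum_{j\in\mathcal C_{\ell'}}P_{ij}.$$
This is the expected number of links that $\mathcal C$ would cut in an independent redraw of the network.

**Theorem 1** (Cut Inequality). *Let $A$ be a network on $\mathcal N_n$ with independent links and arbitrary link probabilities $P_{ij}$. Let $m=n+\sum_{i<j}P_{ij}$ and $\kappa(k)=k\log(e+m/k)$. There is a universal constant $C$ such that, with probability at least $1-m^{-3}$, every clustering satisfies*
$$P(\mathcal C)\le C\Big(\sqrt{\mathrm{vol}(\mathcal C)\,\kappa}+\kappa\Big),\qquad \kappa=\kappa(b(\mathcal C)). \tag{2}$$
*The order of the bound cannot be improved. For some $c>0$ and some sequence of link probabilities, with probability approaching one there is a clustering with $\kappa=o(\mathrm{vol}(\mathcal C))$ and $P(\mathcal C)\ge c\sqrt{\mathrm{vol}(\mathcal C)\kappa}$.*

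Inference requires more than a bound on direct links. Dependence also travels along longer paths, which may pass through units that are unclustered or unsampled. Let $\mathrm{near}_s(\mathcal C)$ be the number of clustered units within true distance $s$ of a unit in a different cluster.

**Theorem 2** (Separation). *Suppose Assumption 1 holds and $M_n(1)=O(1)$. Fix $s\ge1$.*

*(a) For every sequence $\eta_n\to0$, the maximum of $\mathrm{near}_s(\mathcal C)/n$ over all clusterings with $b(\mathcal C)\le\eta_nn$ converges to zero in probability.*

*(b) Suppose true degrees are at most $D$, and either Assumption 1(b) holds or Assumption 1(a) holds without spurious links. There is a constant $C$, depending only on $(s,p,D)$, such that with probability approaching one every clustering satisfies*
$$\frac{\mathrm{near}_s(\mathcal C)}N\le C\sqrt{\frac{b(\mathcal C)}N\log\Big(e+\frac n{b(\mathcal C)}\Big)} .$$

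It follows that good observed clusters are nearly contained in good true clusters.

**Corollary 1.** *Suppose Assumptions 1 and 2 hold, $M_n(1)=O(1)$, and $L$ is fixed. Then $\mathcal N_n$ has a partition $\{\mathcal C^*_\ell\}_{\ell=1}^L$ with $|\mathcal C_\ell\setminus\mathcal C^*_\ell|=o_p(n)$ and $|\partial_{A^*}(\mathcal C^*_\ell)|=o_p(n)$ for every $\ell$.*

Without spurious links, the reverse direction is immediate. Intersecting true clusters with the observed giant component yields observed boundaries no larger than the true ones.

### 4.2 Validity of Cluster-Robust Inference

The remaining assumptions concern the data and the true network.

**Assumption 3** (Weak Network Dependence). *$M_n(1)=O(1)$, and $|\mathrm{Cov}(W_i,W_j)|\le\gamma_n(d^*(i,j))$ for all $i,j$, where $\gamma_n(\infty)=0$ and*
$$\sum_{s=0}^n(1+s)\,\gamma_n(s)\,M_n(s)^{1/2}=O(1).$$

**Assumption 4** (Normality). *For any nonrandom, uniformly bounded weights $a_{ni}$ such that $\mathrm{Var}(n^{-1/2}\sum_ia_{ni}W_i)\to v>0$, the sum $n^{-1/2}\sum_ia_{ni}(W_i-\theta_0)$ is asymptotically normal with mean zero and variance $v$.*

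Apart from the moment bound on degrees, these follow from the dependence and moment conditions in Assumptions 2, 3(b) and 5 of Leung (2023), imposed on $A^*$. See Kojevnikov, Marmer and Song (2021, Lemma 2.1, Theorem 3.2 and Corollary A.2).

**Theorem 3** (Sufficiency). *Under Assumptions 1–3,*
$$\frac1n\sum_{\ell\ne\ell'}\ \sum_{i\in\mathcal C_\ell}\sum_{j\in\mathcal C_{\ell'}}|\mathrm{Cov}(W_i,W_j)|\xrightarrow{p}0. \tag{3}$$
*Suppose Assumption 4 also holds, and let $c>0$.*

*(a) Let $L$ be fixed, and suppose $\min_\ell\mathrm{Var}(n_\ell\hat\theta_\ell\mid A)\ge cn$ with probability approaching one. Then the randomization test rejects $\theta_0$ with probability converging to $\lfloor\alpha2^{L-1}\rfloor/2^{L-1}\le\alpha$.*

*(b) Suppose $\max_\ell n_\ell/n\xrightarrow{p}0$, and $N\sigma^2\ge cn$ with probability approaching one. Suppose the fourth cumulants satisfy $\sum_{i,j,k,l}|\mathrm{cum}(W_i,W_j,W_k,W_l)|=o(n^2)$. Then $\hat\sigma^2/\sigma^2\xrightarrow{p}1$, and $\sqrt N(\hat\theta-\theta_0)/\hat\sigma$ is asymptotically standard normal.*

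When $A=A^*$ and $L$ is fixed, (3) gives the conclusion of Theorem 1 of Leung (2023).

### 4.3 Limits on Variance Estimation

Call the data *locally dependent* if $|W_i|\le1$ and any two disjoint sets of units with no true link between them have independent data. The next two results hold even under this very weak dependence.

**Theorem 4** (Impossibility). *Fix $p\in(0,1)$, any sequence of bounded-degree networks $B$, and sets $I\subseteq\mathcal N_n$ of even size with $|I|/n\to\rho>0$. Consider models with locally dependent data in which $A^*$ is the union of $B$ and a matching within $I$. Links of $B$ are always observed. The other true links are either all observed, or observed independently with probability $p$.*

*No function of $A$ and the data is consistent for $\mathrm{Var}(n^{-1/2}\sum_iW_i)$ along every sequence of such models. In particular, suppose an estimator is consistent whenever all links are observed. Then along some sequence with missing links it converges to $1+p\rho$, while the variance converges to $1+\rho$.*

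For example, let $B$ be a path divided into $L$ equal segments, with $I$ inside the first. No variance estimator is consistent. Yet the segments satisfy Assumption 2, and the randomization test is valid by Theorem 3.

The last theorem measures how much low conductance helps.

**Theorem 5** (Optimal Rate). *Fix $\phi\in(0,1/36]$. Consider all sequences of models and clustering rules with the following properties.*

- *True degrees are at most three, and the data are locally dependent.*
- *Assumption 1(a) holds with $p=1/2$, every unit sampled, and no spurious links.*
- *With probability approaching one, $b(\mathcal C)\le\phi N$, $N\ge\sqrt\phi\,n$, and $\max_\ell n_\ell\le n^{2/3}$.*

*(a) For a universal constant $C$, along every such sequence $|\hat\sigma^2-\sigma^2|\le C\sqrt{\phi\log(1/\phi)}$ with probability approaching one.*

*(b) No function of $A$, $\mathcal C$ and the data is within $\sqrt\phi/2$ of $\sigma^2$ with probability approaching one along every such sequence.*

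## 5 Geometric and Random Graphs

The first example shows why $b(S)$ counts components.

**Example 1.** Let $A^*$ be a path and $W_i=\theta_0+\varepsilon_i+\varepsilon_{i+1}$, with independent standard normal errors. Observe each link with probability $1/2$, and assign each observed component to one of two clusters by a fair coin. Both clusters have conductance zero. About $n/4$ missing links join them, so the covariance of their sums is about $n/4$ and (3) fails.

Theorem 1 also applies when the network is recorded perfectly but is only a proxy for the source of dependence.

**Example 2.** Suppose units have unobserved positions $x_i\in\mathbb R^d$ that are at least distance one apart. Links form independently of each other and of the data, with $\sum_{i<j}P_{ij}=O(n)$ and $P_{ij}\ge f(\|x_i-x_j\|)$ for a positive, nonincreasing $f$. Suppose $|\mathrm{Cov}(W_i,W_j)|\le\gamma(\|x_i-x_j\|)$, where $\gamma$ is nonincreasing and $\sum_rr^{d-1}\gamma(r)<\infty$.

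Under Assumption 2, Theorem 1 gives $P(\mathcal C)=o_p(n)$. For fixed $R$, at most $P(\mathcal C)/f(R)=o_p(n)$ cross-cluster pairs lie within distance $R$. The contribution of more distant pairs to (3) tends to zero as $R\to\infty$, uniformly in $n$. Hence (3) holds, and clustering on the network accounts for latent homophily without estimating the positions.

**Example 3.** Suppose links are independent, with $P_{ij}\ge c/n$ for all pairs and $\sum_{i<j}P_{ij}=O(n)$. This includes sparse stochastic block models with a fixed, positive kernel. Two clusters with sizes of order $n$ have $P(\mathcal C)$ of order $n$, so (2) forces $b(\mathcal C)$ to be of order $n$. By (1), the giant component has no balanced partition of vanishing conductance. This recovers the absence of sparse cuts found by Luczak and McDiarmid (2001), without requiring the probabilities to converge to a kernel.

## 6 Conclusion

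Low conductance in the observed giant component justifies cluster-robust inference even when most true links are missing. The true network is arbitrary apart from sparsity, and the clustering algorithm is unrestricted. Observed conductance also governs, up to a logarithmic factor, the worst-case accuracy with which the variance can be estimated.

The results require that every true link can be observed and that observation is independent of the data. They do not correct bias in moments that are themselves computed from an incomplete network. Our constants are not optimized and do not provide a numerical threshold for conductance.

## A Appendix

Throughout, $C$ is a constant that may change from line to line.

### A.1 Two Lemmas

Let $H$ be a finite graph with vertex set $V$. Vertices are *open* independently, vertex $v$ with probability $q_v$. For $J\subseteq V$, let $X(J)$ be the number of open vertices in $J$, let $q(J)=\sum_{v\in J}q_v$, and let $\bar J$ consist of $J$ and its neighbors. Fix $m\ge\max\{2,q(V)\}$ and put $\kappa(k)=k\log(e+m/k)$. This function is increasing, and $\kappa(k)\ge\max\{k,\log m\}$ for $k\ge1$.

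Call a pair of disjoint sets $(S,T)$ a *$k$-separation* if there is a set $Z$ of open vertices such that:

- $S$ and $T$ are unions of components of the subgraph induced by the open vertices outside $Z$;
- $|Z|$ plus the number of these components in $S\cup T$ is at most $k$.

In this case $(\emptyset,T)$ is also a $k$-separation, and $T\cap\bar S=\emptyset$. The open vertices of $\bar T$ lie in $T\cup Z$, and those of $\bar S\cap\bar T$ lie in $Z$.

**Lemma 1.** *Let $U$ be a nonrandom map from subsets of $V$ to subsets of $V$. With probability at least $1-m^{-3}$, for all $k\ge1$ and all $k$-separations $(S,T)$, the set $J=(\bar T\setminus\bar S)\cap U(S)$ satisfies*
$$q(J)\le2X(J)+C\kappa(k), \tag{A.1}$$
$$|X(J)-q(J)|\le C\big(\sqrt{q(J)\kappa(k)}+\kappa(k)\big), \tag{A.2}$$
*where $C$ is universal.*

*Proof.* A *code* is a triple $c=(Z,R_1,R_2)$ of disjoint vertex sets. Its size is its total number of vertices. Let $O_c$ be the event that all of them are open. Summing over codes of size $j\ge1$,
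$$\sum_c\mathbf P(O_c)\le\frac{(3m)^j}{j!}\le\Big(\frac{3em}j\Big)^j\le e^{4\kappa(j)}. \tag{A.3}$$

Fix a code of size $j$ and condition on $O_c$. Vertices remain independent, with probabilities $q'_v$ equal to one on the code and to $q_v$ elsewhere. Run a search in two phases.

In the first phase, start with $R_1$ in a queue. Repeatedly examine an unexamined vertex in the queue. If it is open and outside $Z$, add its neighbors to the queue. Let $S_c$ be the set of open vertices outside $Z$ found in this way. In the second phase, do the same starting from $R_2$, skipping vertices already examined. Let $J_c$ be the set of vertices examined in the second phase that lie in $U(S_c)$.

Each vertex is examined at most once. The past determines which vertex comes next and whether it belongs to $J_c$. For $|\lambda|\le1$, a Bernoulli variable $X$ with mean $q'$ satisfies $\mathbf Ee^{\lambda(X-q')}\le e^{\lambda^2q'}$. Iterating along the search gives
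$$\mathbf E\big[\exp\{\lambda(X(J_c)-q'(J_c))-\lambda^2q'(J_c)\}\,\big|\,O_c\big]\le1 .$$
So the exponent exceeds $11\kappa(j)$ with conditional probability at most $e^{-11\kappa(j)}$.

Use the values $\lambda=\pm2^{-i}$ for $0\le i\le\lceil\log_2m\rceil$. By (A.3), the probability that the exponent exceeds this threshold for some open code and some such $\lambda$ is at most
$$2(\log_2m+2)\sum_{j\ge1}e^{-7\kappa(j)}\le2(\log_2m+2)\,m^{-6}\sum_{j\ge1}e^{-j}\le m^{-3}.$$

Now take a $k$-separation with $T\ne\emptyset$, the other case being trivial. Form a code from $Z$, one vertex of each component of $S$, and one vertex of each component of $T$. This code is open and has size $j\le k$. The first phase examines exactly $\bar S$ and gives $S_c=S$. The second examines exactly $\bar T\setminus\bar S$. Thus $J_c=J$. Since $0\le q'(J)-q(J)\le j$, outside the exceptional event we have
$$|X(J)-q(J)|\le\lambda q(J)+13\kappa(k)/\lambda$$
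for each positive $\lambda$ above. Taking $\lambda=1/2$ gives (A.1). Taking $\lambda$ within a factor of two of $\min\{1,\sqrt{\kappa(k)/q(J)}\}$, which is at least $m^{-1/2}$, gives (A.2). ∎

Next let $V^*\subseteq V$ be a nonrandom set on which $q_v\ge p$, and let $H^*$ be the subgraph it induces. Let $U_r(S)$ be the set of vertices of $H^*$ within $H^*$-distance $r$ of $S\cap V^*$. Define $\Gamma(y)=\max\{|U_1(S)|:S\subseteq V^*,\ |S|\le y\}$.

**Lemma 2.** *For a $k$-separation $(S,T)$, write $z=\sqrt{q(\bar T)\kappa(k)}+\kappa(k)$ and $y_r=|\bar T\cap U_r(S)|$. The following hold with a universal constant $C$.*

*(a) On the event of Lemma 1 for $U\equiv V$, all separations satisfy $q(\bar S\cap\bar T)\le Cz$.*

*(b) For any $t\ge1$, with probability at least $1-tm^{-3}$, all separations satisfy*
$$y_1\le Cz/p,\qquad y_{r+1}\le(2\Gamma(y_r)+Cz)/p\quad(1\le r<t).$$

*Proof.* (a) Apply (A.2) to $(\emptyset,T)$ and to $(S,T)$. The corresponding sets $J$ are $\bar T$ and $\bar T\setminus\bar S$. Subtracting gives $|X(\bar S\cap\bar T)-q(\bar S\cap\bar T)|\le Cz$. Also $X(\bar S\cap\bar T)\le|Z|\le k\le z$.

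(b) Work on the events of Lemma 1 for $U\equiv V$ and for $U_2,\dots,U_t$. By (a),
$$|\bar S\cap\bar T\cap V^*|\le Cz/p. \tag{A.4}$$
This bounds $y_1$, because $U_1(S)\subseteq\bar S\cap V^*$.

Every vertex of $T\cap U_{r+1}(S)$ is equal or $H^*$-adjacent to a vertex of $U_r(S)$, and that vertex lies in $\bar T$. Hence $|T\cap U_{r+1}(S)|\le\Gamma(y_r)$. The set $J=(\bar T\setminus\bar S)\cap U_{r+1}(S)$ therefore has $X(J)\le\Gamma(y_r)+k$. By (A.1),
$$p|J|\le q(J)\le2\Gamma(y_r)+Cz .$$
The remaining vertices of $\bar T\cap U_{r+1}(S)$ are counted in (A.4). ∎

### A.2 Proofs

We first reduce clusterings to pairs of sets. Assign each cluster to $S$ or $T$ by a fair coin. Merging clusters cannot increase the total of $b$, so $b(S)+b(T)\le b(\mathcal C)$. A cross-cluster pair is split between $S$ and $T$ with probability $1/2$. A unit counted by $\mathrm{near}_s(\mathcal C)$ lies in $T$ and within true distance $s$ of $S$ with probability at least $1/4$.

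For the upper bounds in Theorems 1 and 2, it therefore suffices to bound
$$\sum_{i\in S}\sum_{j\in T}P_{ij}\qquad\text{and}\qquad\#\{j\in T:d^*(j,S)\le s\}, \tag{A.5}$$
uniformly over disjoint sets $S,T$ with $b(S)+b(T)\le k$.

**Proof of Theorem 1.** Let $H$ have one vertex for each unit and one for each pair with $P_{ij}>0$. A pair vertex is adjacent to its two units and is open when the pair is reported. A unit vertex is open when the unit is sampled. In this theorem every unit is sampled, but we will reuse the construction.

Let $S^+$ consist of $S$ and the open pair vertices that join a unit of $S$ to another unit of $S$ or to an unsampled unit. Define $T^+$ likewise. Let $Z$ consist of the pair vertices of the observed boundary links of $S$ and $T$. Then $(S^+,T^+)$ is a $k$-separation, because the components of $S^+$ and $T^+$ correspond to those of the observed subnetworks on $S$ and $T$.

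Every pair vertex between $S$ and $T$ lies in $\overline{S^+}\cap\overline{T^+}$. Also,
$$X(\overline{T^+})\le|T|+\mathrm{vol}(T)\le2\,\mathrm{vol}(T)+k,$$
since each isolated unit of $T$ is a component. By (A.1) applied to $(\emptyset,T^+)$, we have $q(\overline{T^+})\le4\,\mathrm{vol}(T)+C\kappa(k)$. Lemma 2(a) now gives (2).

For sharpness, take $\nu^9$ disjoint blocks of $\nu$ units, with link probability $1/\nu$ within blocks and zero between them. Let $\nu\to\infty$ and $h=\lfloor(\nu^2\log\nu)^{1/3}\rfloor$. By Cayley's formula, the expected number of ordered pairs of distinct tree components of size $h$ in one block is at least
$$\frac{\nu!}{(\nu-2h)!\,(h!)^2}\,h^{2h-4}\,\nu^{-(2h-2)}\,(1-1/\nu)^{2h\nu-2h^2}\ \ge\ e^{-3}\nu^2h^{-5}e^{-3h^3/\nu^2}.$$
Here we used $\log(1-x)\ge-x-x^2$ for $0\le x\le1/2$, and $h!\le e\sqrt h\,(h/e)^h$.

A block has at most $\nu^2$ such pairs, so it has one with probability at least $e^{-3}\nu^{-8}$. With probability approaching one, some block does. Take the two trees as the clusters. Then $b(\mathcal C)=2$, $\mathrm{vol}(\mathcal C)=4(h-1)$ and $\kappa\asymp\log\nu$, while $P(\mathcal C)=h^2/\nu\asymp\sqrt{h\log\nu}$. ∎

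**Proof of Theorem 2 under Assumptions 1(a) and 1(b).** Under 1(a), use the graph and separation constructed above. Let $V^*$ consist of the unit vertices and the pair vertices of true links.

Under 1(b), let $H$ have an always-open vertex for each unit. For each $i$, add a vertex $i'$ adjacent to the units of $\mathcal N^*(i,1)$, open when $i$ is surveyed. Put $V^*=V$. Let $S^+$ consist of $S$ and the open $i'$ with $\mathcal N^*(i,1)\subseteq S$, and define $T^+$ likewise. Let $Z$ be the remaining open $i'$ adjacent to $S\cup T$.

If $i'\in Z$, then $i$ is an end of an observed boundary link of $S$ or $T$, so $|Z|\le2k$. Discarding these surveys removes at most $D|Z|$ links and so creates at most that many extra components. Thus $(S^+,T^+)$ is a $(2D+3)k$-separation.

In both designs we can take $n\le m=O(n)$. True neighbors are at distance two in $H^*$, so the second quantity in (A.5) is at most $y_{2s}$. We apply Lemma 2(b) with $t=2s$.

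The number of vertices of $H^*$ and the sum of their squared degrees are $O(n)$. By the Cauchy–Schwarz inequality, $\Gamma(y)\le C\sqrt{ny}$. If $k\le\eta_nn$, then $z=o(n)$ uniformly, because $q(\overline{T^+})\le m$. Induction gives $y_{2s}=o(n)$ uniformly, which proves (a).

In the setting of (b), $H$ has bounded degree and $m\le Cn$. Hence $\Gamma(y)\le Cy$ and $q(\overline{T^+})\le CN$. Induction gives $\mathrm{near}_s(\mathcal C)\le C(\sqrt{Nx}+x)$, where $x=b(\mathcal C)\log(e+n/b(\mathcal C))$. This proves (b) when $x\le N$. When $x>N$, the claim follows from $\mathrm{near}_s(\mathcal C)\le N$. ∎

**Proof of Theorem 2(a) under Assumption 1(c).** Let $k=\lceil\eta_nn\rceil$ and fix an integer $r\ge2$. Write $A-S$ for the observed network with the units of $S$ deleted. For $u\notin S$, let $\mathrm{size}(u)$ be the size of its component in $A-S$. Define two counts.

- $Y(S)$ counts the units $j\notin S$ with $d^*(j,S)\le s$ and $\mathrm{size}(j)\ge D^2r$.
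- $Y'(S)$ counts the units $u$ with $d^*(u,S)=1$ and $\mathrm{size}(u)\ge r$ such that $u$ and some unit outside $S$ name each other.

Since $T$ has at most $k$ components, the second quantity in (A.5) is at most $Y(S)+D^2rk$. We bound $Y'$ and then compare $Y$ with it.

*Step 1: $Y'$ is small.* Color the units with $D+1$ colors so that true neighbors have different colors, and order each unit's true neighbors. Fix a color and two distinct ranks in $\{1,\dots,D\}$. For $u$ of that color, let $w_u$ and $v_u$ be its neighbors of those ranks, if they exist. Call $u$ *free* if $w_u$ names $u$, and $u$ names exactly one of $w_u$ and $v_u$.

Condition on which units are free and on everything in the reports except whether each free unit names $w_u$ or $v_u$. Given the reports of the other colors, this restricts each remaining report separately. The undetermined choices are therefore independent. The link $\{u,w_u\}$ is present under either choice, and $\{u,v_u\}$ is present with probability at least $p$. These pairs are distinct for distinct free units. So $A$ has conditionally independent links, and Theorem 1 applies conditionally with $n\le m\le(D+1)n$.

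Let $T'=\{u\notin S:\mathrm{size}(u)\ge r\}$. Its boundary links all end in $S$, so $b(T')\le k+n/r$. Apply Theorem 1 to $\{S,T'\}$. With probability approaching one, for every $S$ with $b(S)\le k$, at most $Cn\sqrt{(\log r)/r}$ free units $u\in T'$ have $v_u\in S$.

Consider a unit counted by $Y'(S)$ that has no observed link to $S$. For some color and ranks it is free, with $w_u$ its mutual partner and $v_u$ a true neighbor in $S$. At most $k$ units have an observed link to $S$. Summing over the at most $(D+1)D^2$ choices of color and ranks, with probability approaching one,
$$\max_{b(S)\le k}Y'(S)\le k+Cn\sqrt{(\log r)/r}, \tag{A.6}$$
where $C$ depends only on $p$ and $D$.

*Step 2: concentration.* A code is now a pair $c=(R,F)$, where $R$ is a set of units, $F$ is a set of true links, and $|R|+|F|\le k$. There are $e^{o(n)}$ codes. Delete the links of $F$ from $A$, and let $S_c$ be the union of the resulting components that meet $R$. Every $S$ with $b(S)\le k$ equals some $S_c$.

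For $S_0\supseteq R$, the event $\{S_c=S_0\}$ says two things. First, each unit of $S_0$ is joined to $R$ within $S_0$ by observed links outside $F$. Second, no unit names another across the boundary of $S_0$, except along $F$. The first condition involves only reports of units in $S_0$, and the second restricts each report separately. Given this event, the reports outside $S_0$ are thus independent. Call such a report *admissible* if it satisfies the second condition. Each admissible report has conditional probability at least $p$.

The counts $Y(S_0)$ and $Y'(S_0)$ depend only on reports outside $S_0$. Changing one report alters at most $D$ links, and so changes either count by at most a constant depending on $D$ and $r$. By the bounded differences inequality, each count is within $\epsilon n$ of its conditional mean, except with conditional probability at most $2e^{-c'\epsilon^2n}$. Here $c'>0$ depends only on $D$ and $r$. Average over $S_0$ and sum over codes. For fixed $\epsilon>0$, the two approximations then hold for every code with probability approaching one.

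*Step 3: comparison of conditional means.* Condition on $\{S_c=S_0\}$. An *exchange* at a unit outside $S_0$ replaces one of its names by an unnamed true neighbor outside $S_0$. This preserves admissibility and can remove a link only at that unit.

For $j\notin S_0$ with $d^*(j,S_0)=t\le s$, fix a shortest true path to $S_0$. Denote its units outside $S_0$ by $j=x_t,\dots,x_1=u$. Take any admissible reports under which $\mathrm{size}(j)\ge D^2r$. We modify them so that $u$ is counted by $Y'(S_0)$.

1. For $i=t-1,\dots,1$, if $x_i$ is not in the current component of $j$ in $A-S_0$, make an exchange so that $x_i$ names $x_{i+1}$. That component only grows. At the end, $\mathrm{size}(u)\ge D^2r$.
2. Some $w$ linked to $u$ now has a component $Q$ in $A-S_0-u$ with $|Q|\ge(D^2r-1)/D$. If $u$ does not name $w$, make an exchange so that it does. This leaves $Q$ unchanged. If $w$ names $u$, we are done.
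3. Otherwise $w$ has an unnamed neighbor, so it names $K\ge2$ units. Some $x$ linked to $w$ has a component in $Q-w$ of size at least $(|Q|-1)/D$. Exchange a name of $w$ other than $x$ for $u$. Now $u$ and $w$ name each other, the link $\{w,x\}$ survives, and $\mathrm{size}(u)\ge2+(|Q|-1)/D\ge r$.

All changed reports belong to units in $\mathcal N^*(j,s)$. The size of this ball is at most $\Delta=(D+1)^s$. Fix the reports outside the ball. If it is possible for $j$ to be counted by $Y(S_0)$, then $u$ is counted by $Y'(S_0)$ with conditional probability at least $p^\Delta$. Each $u$ arises from at most $\Delta$ units $j$, so
$$\mathbf E[Y(S_0)\mid S_c=S_0]\le\Delta p^{-\Delta}\,\mathbf E[Y'(S_0)\mid S_c=S_0].$$

Combine this with Step 2 and (A.6). With probability approaching one,
$$\max_{b(S)\le k}\frac{Y(S)}n\le\epsilon+\Delta p^{-\Delta}\Big(\epsilon+\frac kn+C\sqrt{\frac{\log r}r}\Big).$$
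Neither $\Delta$ nor $C$ depends on $r$ or $\epsilon$. Taking $r$ large and $\epsilon$ small completes the proof. ∎

**Proof of Corollary 1.** Under Assumption 2, there is a sequence $\eta_n\to0$ such that $b(\mathcal C)\le\eta_nn$ with probability approaching one. Theorem 2 then gives $\mathrm{near}_s(\mathcal C)=o_p(n)$ for every fixed $s$. Choose integers $s_n\to\infty$ slowly enough that $\mathrm{near}_{2s_n}(\mathcal C)=o_p(n)$, and remove the units so counted from their clusters.

The true neighborhoods of a reduced cluster with radii $1,\dots,s_n$ have disjoint edge boundaries. Since $A^*$ has $O(n)$ links, one of them has boundary size $O(n/s_n)$. Call it $\mathcal C^*_\ell$. These sets are disjoint across $\ell$. Add all remaining units to $\mathcal C^*_1$, whose boundary is then contained in the union of the other boundaries. ∎

**Proof of Theorem 3.** By the Cauchy–Schwarz inequality and Assumption 3, for any $s_0\ge1$ the left side of (3) is at most
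$$\sum_{s=1}^n\gamma_n(s)M_n(s)^{1/2}\Big(\frac{\mathrm{near}_s(\mathcal C)}n\Big)^{1/2}\le C\Big(\frac{\mathrm{near}_{s_0}(\mathcal C)}n\Big)^{1/2}+\frac C{s_0}.$$
The first term on the right is $o_p(1)$ by Theorem 2, and $s_0$ is arbitrary. This proves (3). The same argument shows that, for every set $S$,
$$\sum_{i\in S}\sum_{j=1}^n|\mathrm{Cov}(W_i,W_j)|\le C\sqrt{n|S|}. \tag{A.7}$$

Since $A$ is independent of the data, we may condition on it. By passing to subsequences, it suffices to treat nonrandom clusterings for which (3) and the stated conditions hold deterministically. Let $G_\ell=n_\ell(\hat\theta_\ell-\theta_0)$.

(a) By (A.7) and the variance condition, $n_\ell/n$ and $\mathrm{Var}(G_\ell)/n$ are bounded and bounded away from zero. Take a subsequence along which they converge. By (3), Assumption 4 and the Cramér–Wold device, $(\sqrt n(\hat\theta_\ell-\theta_0))_\ell$ converges to a vector of independent, centered, nondegenerate normals.

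The limit is invariant under sign changes. Almost surely, its randomization values tie only for $\pi$ and $-\pi$. The test is therefore almost surely continuous at the limit, and the observed value has a uniform rank among $2^{L-1}$ values. This gives the stated rejection probability.

(b) By (A.7), $N$ is of order $n$ and $\hat\theta-\theta_0=O_p(n^{-1/2})$. Also,
$$\mathrm{Var}\Big(\sum_\ell G_\ell^2\Big)\le2\sum_{\ell,\ell'}\mathrm{Cov}(G_\ell,G_{\ell'})^2+\sum_{i,j,k,l}|\mathrm{cum}(W_i,W_j,W_k,W_l)|=o(n^2).$$
Indeed, (A.7) bounds each covariance by $C(n\max_\ell n_\ell)^{1/2}$ and the sum of their absolute values by $Cn$. By the triangle inequality,
$$\Big|(N\hat\sigma^2)^{1/2}-\Big(\sum_\ell G_\ell^2\Big)^{1/2}\Big|\le|\hat\theta-\theta_0|\Big(\sum_\ell n_\ell^2\Big)^{1/2}=o_p(\sqrt n).$$
Therefore
$$\hat\sigma^2=\sigma^2-\frac1N\sum_{\ell\ne\ell'}\mathrm{Cov}(G_\ell,G_{\ell'})+o_p(1). \tag{A.8}$$
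The claims follow from (3), $\sigma^2\ge c$, and Assumption 4. ∎

**Proof of Theorem 4.** Let $\mathcal M$ be a uniformly random perfect matching of $I$. Let $\mathcal M_0$ retain each of its pairs independently with probability $p$, and set $A=B\cup\mathcal M_0$. Consider two scenarios in which every $W_i$ is a fair random sign.

- In scenario 0, $A^*=A$, and units paired in $\mathcal M_0$ share a sign.
- In scenario 1, $A^*=B\cup\mathcal M$, and units paired in $\mathcal M$ share a sign.

Signs are otherwise independent. Given $\mathcal M_0$ in scenario 0, or $\mathcal M$ in scenario 1, we have a model of the stated kind. The variances converge to $1+p\rho$ and $1+\rho$, respectively.

Let $Q_0$ and $Q_1$ be the laws of $\mathcal M_0$ and the data in the two scenarios. We claim that
$$Q_0(E_n)\to0\quad\text{implies}\quad Q_1(E_n)\to0 \tag{A.9}$$
for any events $E_n$.

Condition on $\mathcal M_0$, and let $u$ be the number of units of $I$ that it leaves unpaired. Then $u\to\infty$ in probability. The signs of all other units have the same law in both scenarios and are independent of these $u$ signs. In both scenarios, the $u$ signs are uniformly distributed given the number $h$ of plus signs. The likelihood ratio is therefore the ratio of the two probability mass functions of $h$.

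In scenario 1, $h/2$ is $\mathrm{Binomial}(u/2,1/2)$. Each value has probability at most $C/\sqrt u$, and $|h-u/2|\le a\sqrt u$ with probability at least $1-a^{-2}$. In scenario 0, $h$ is $\mathrm{Binomial}(u,1/2)$, so for large $u$ each value in that range has probability at least $c_a/\sqrt u$, where $c_a>0$. Thus
$$Q_1(E_n)\le a^{-2}+(C/c_a)\,Q_0(E_n)+o(1)$$
for every $a$, which proves (A.9).

An estimator that is consistent along every sequence of fully observed models is uniformly consistent over them. It therefore converges to $1+p\rho$ under $Q_0$. By (A.9), it has the same limit under $Q_1$, and hence along some nonrandom sequence of matchings $\mathcal M$. ∎

**Proof of Theorem 5.** (a) The derivation of (A.8) used only (A.7), the cumulant bound, $\max_\ell n_\ell=o(n)$, and that $N$ is of order $n$. All hold here, since local dependence with bounded degrees makes the cumulant sum $O(n)$. The cross-cluster covariances sum to at most $3\,\mathrm{near}_1(\mathcal C)$ in absolute value. By Theorem 2(b) and the monotonicity of $k\log(e+n/k)$,
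$$\mathrm{near}_1(\mathcal C)/N\le C\sqrt{\phi\log(e+\phi^{-3/2})}$$
with probability approaching one. This proves (a).

(b) It suffices to take $n$ divisible by six. Put $\epsilon=2\sqrt\phi\le1/3$ and $y=1-\epsilon$. Use the two scenarios in the proof of Theorem 4, with $B$ a disjoint union of triangles, $I=\mathcal N_n$, and retention probability $p_0=1/(1+y)>1/2$. True degrees are at most three.

Contract each triangle to a vertex. Given which units are paired in $\mathcal M_0$, the result is a configuration multigraph on $n/3$ vertices. Its degree distribution converges in probability to $\mathrm{Binomial}(3,p_0)$.

We use the following case of Janson and Luczak (2009, Theorem 2.3). Suppose a configuration multigraph has bounded degrees, and its limiting degree distribution has generating function $g$, positive mass at one, and $g''(1)>g'(1)$. Let $\xi\in(0,1)$ solve $g'(\xi)=g'(1)\xi$. Then the numbers of vertices and edges in the largest component, divided by the total number of vertices, converge in probability to $1-g(\xi)$ and $g'(1)(1-\xi^2)/2$.

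Here $g(x)=(1-p_0+p_0x)^3$ and $\xi=y^2$. Let $N$ be the number of units in the observed giant component, and let $E$ be the number of pairs of $\mathcal M_0$ within it. Then
$$\frac Nn\xrightarrow{p}\epsilon(1+y+y^2),\qquad\frac{2E}n\xrightarrow{p}\epsilon(1+y^2),\qquad\frac{E-N/3}n\xrightarrow{p}\frac{\epsilon^3}6 .$$

A spanning tree of the contracted giant has degrees of at most three. By repeatedly removing a minimal rooted subtree with at least $\sqrt n$ vertices, divide it into $L=O(\sqrt n)$ connected parts of size $O(\sqrt n)$. Use the corresponding sets of units as clusters. At most $E-N/3+L$ observed links join different clusters, so
$$\frac{b(\mathcal C)}N\le\frac{\epsilon^2}{3(1+y+y^2)}+o_p(1).$$
The constant on the right is less than $\epsilon^2/4=\phi$. The clusters thus meet the conditions of the theorem in both scenarios.

In scenario 0, $\sigma^2=1+2E/N$ converges to a constant $v_0$. The giant contains $n\epsilon y+o_p(n)$ units that are unpaired in $\mathcal M_0$, out of $ny/(1+y)+o_p(n)$ in total. In scenario 1, all unpaired units are matched uniformly by missing links. By Chebyshev's inequality, $n\epsilon^2y(1+y)+o_p(n)$ of them lie in the giant and have their partner there too. So in scenario 1, the variance $\sigma^2$ of the model indexed by $\mathcal M$ converges to a constant $v_1$ with
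$$v_1-v_0=\epsilon\,\frac{y+y^2}{1+y+y^2}>\frac\epsilon2=\sqrt\phi ,$$
where the inequality uses $y\ge2/3$.

Suppose an estimator were within $\sqrt\phi/2$ of $\sigma^2$ with probability approaching one along every sequence in the theorem. Each scenario, after discarding a set of matchings of vanishing probability, is a mixture over such sequences. The estimator would then be within $\sqrt\phi/2+o_p(1)$ of $v_0$ under $Q_0$, and of $v_1$ under $Q_1$. By (A.9), the first statement also holds under $Q_1$. This contradicts $v_1-v_0>\sqrt\phi$. ∎
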